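# Sharp Error Bounds for Learning Evolving Networks from Noisy Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Each vertex of an $n$-vertex graph holds a bit that flips with probability $1/(2n)$ per time step. An algorithm may probe $k$ edges per step. A probe reports whether the two endpoints agree, and is wrong with probability $\alpha$. Jayaram showed that on an expander, with $k=\Omega(\log n)$ and $\alpha=O(1/k)$, the bits can be tracked for polynomially many steps with $O(n\sqrt{\log n/k}+\alpha kn+k\log n)$ errors.

We remove the expansion assumption, allow any constant noise $\alpha<1/2$, and find the optimal number of errors. For $k\to\infty$ and $k=o(n/\log n)$, it is
$$(1+o(1))\,\frac{n}{8(1-2\alpha)^2k}$$
on every connected graph with a near-perfect matching. On an arbitrary connected graph it is at most twice this, with equality for the star, and a convex program determines it to within a factor $10/9$. Our algorithm is deterministic, and with high probability it meets its bound at all of the first $e^{\Omega(n/k)}$ steps. The exponent has the best possible order. We also show that for fixed $\alpha>0$, every algorithm that chooses its probes in advance loses a factor $\Omega(\log k)$.

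## 1 Introduction

In many labeled networks it is easier to compare two neighbors than to classify either one. Globerson, Roughgarden, Sontag and Yildirim [11] studied the recovery of fixed labels from such noisy comparisons. Jayaram [12] let the labels change over time and limited the number of comparisons per step, following the evolving data framework of Anagnostopoulos, Kumar, Mahdian and Upfal [3]. The algorithm never observes a label. It can correct a vertex only by trusting its own hypothesis about other vertices, so its mistakes can spread.

The main theorem of [12] for noisy probes (Theorem 17 there) controls this spread using random walks. On a regular graph with spectral gap $1-\lambda_2$, it assumes $k=\Omega(\log n/(1-\lambda_2))$, $k=o(n/\log n)$ and $\alpha\le 1/(60k)$. It guarantees
$$O\Big(n\sqrt{\tfrac{\log n}{(1-\lambda_2)k}}+\alpha kn+k\log n\Big)$$
errors for polynomially many steps. Under a stronger restriction on $\alpha$, Theorem 21 there gives $O(n\log^{3/2}n/((1-\lambda_2)k))$ errors for at most $n^2$ steps. For noiseless probes, the same paper obtains $O(n/k)$ errors on Hamiltonian graphs and a lower bound of about $n/(8k)$. We know of no later improvement in this model.

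Bounds of optimal order are known for other evolving data problems, including sorting [5, 10] and tracking tokens on a tree [2]. Their probes are exact and of a different kind. Our problem is closer to storing a repetition code when the parity checks are faulty, and one part of our algorithm is the space-time decoder of Dennis, Kitaev, Landahl and Preskill [8], analyzed by a Peierls argument (see also [1]). That decoder uses a fixed measurement schedule, and Theorem 4 shows that no fixed schedule achieves $O(n/k)$ errors. This loss is the analogue of the logarithmic factor in filtering a slow Markov chain [13].

We borrow several other ideas. Sequential tests that quickly abandon a normal-looking item come from the literature on searching for rare events [14, 16]. Castro and Tánczos [6] use such tests to detect evolving signals. Our lower bound follows Shiryaev's change detection statistic [19]. Convex programs for choosing probe frequencies appear in [7, 15].

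### 1.1 Results & Techniques

Throughout, $G=(V,E)$ is connected, logarithms are natural, and
$$\gamma=1-2\alpha,\qquad \mathcal E(y)=\frac{y^2}{4\gamma^2nk}.$$
The number of errors at time $t$ is $\mathrm{err}_t$. We fix an accuracy $\varepsilon\in(0,1/2)$ and work in the range
$$0\le\alpha\le\tfrac12-\varepsilon,\qquad C\le k\le \frac{n}{C\log n},\tag{1}$$
where $C$ is a sufficiently large constant depending only on $\varepsilon$.

The graph enters through two quantities. The first is
$$\Lambda=\Lambda(G)=\max\Big\{\sum_{v}a_v:\ a\ge0,\ \ a_u^2+a_v^2\le1\text{ for all }uv\in E\Big\}.$$
For the second, a *star factor* is a spanning subgraph whose components are stars with at least one leaf. Its *weight* $\Gamma$ is the sum of $\sqrt{1+s^2}$ over its stars, where $s$ is the number of leaves. A single edge has $s=1$. Our main result is the following.

**Theorem (14).** *Assume (1), and let a star factor of weight $\Gamma$ be given. There is a deterministic algorithm, using polynomial time per step, that with probability at least $1-e^{-cn/k}$ has $\mathrm{err}_t\le(1+\varepsilon)\mathcal E(\Gamma)$ at all times $t\le e^{cn/k}$. Here $c>0$ depends only on $\varepsilon$.*

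The corresponding lower bound is in terms of $\Lambda$.

**Theorem (3).** *Assume (1). For every algorithm, the average of $\mathbb E[\mathrm{err}_t]$ over any $\lceil n/\sqrt k\rceil$ consecutive steps is at least $(1-\varepsilon)\mathcal E(\Lambda)$.*

A perfect matching has $\Gamma=\Lambda=n/\sqrt2$, so the two bounds meet at $n/(8\gamma^2k)$. They also meet when a matching covers all but $o(n)$ vertices, as in paths, grids, tori and Hamiltonian graphs. Every connected graph has a star factor with $\Gamma^2\le\min\{n^2,\frac{10}9\Lambda^2\}$. Corollary 15 collects these consequences.

Theorem 5 shows that the time horizon cannot be extended beyond $e^{O(n/k)}$. Theorem 16 shows that the algorithm can recover from any initial hypothesis that is wrong on at most a $1/2-\varepsilon$ fraction of the vertices.

The algorithm spends a vanishing fraction of its probes on a coarse estimate of the labels. This estimate lets it read any one label reliably with $O(\log k)$ probes. Almost all other probes go to tests of constant expected length, which decide which labels to read. The lower bound uses an explicit potential function to show that no adaptive strategy finds flips more efficiently than these tests.

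## 2 Limits of Probing

### 2.1 The model

We use the noisy model of [12]. Put $\beta=1/(2n)$ and $\theta=\alpha/(1-\alpha)$, so that $\gamma=(1-\theta)/(1+\theta)$. We use the convention $0^0=1$.

- The algorithm knows $G$ and $\alpha$. Except in Section 3.6, its initial hypothesis $h_0$ equals the initial labeling $x_0\in\{0,1\}^V$.
- Step $t\ge1$ begins with each label flipping independently with probability $\beta$. This gives the labeling $x_t$.
- The algorithm then probes at most $k$ edges. The answer on $uv$ is $x_t(u)\oplus x_t(v)\oplus\xi_{uv,t}$, where the $\xi_{uv,t}$ are independent Bernoulli$(\alpha)$ bits.
- The algorithm outputs $h_t$, and $\mathrm{err}_t=|\{v:h_t(v)\ne x_t(v)\}|$.

As in [12], repeating a probe within a step gives nothing new, so we assume this is never done. Our lower bounds allow randomization, and allow a probe to depend on earlier answers from the same step. Our algorithm needs neither.

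### 2.2 The lower bound

Fix an algorithm, a vertex $v$, and a window of steps $t_0+1,\dots,t_0+L$. An answer on an edge $vw$ at step $t$ is *concordant* if it equals $x_{t_0}(v)\oplus x_t(w)$, and *discordant* otherwise.

Define a statistic $r$ that starts at $0$. It increases by $\beta$ at the start of each step. It is multiplied by $\theta$ after each concordant answer at $v$, and by $1/\theta$ after each discordant one. Let $r_t$ be its value at the end of step $t$.

Write $\Pr_0$ and $\mathbb E_0$ for conditioning on the event that $v$ does not flip in the window. This event has probability at least $1-\beta L$. Under $\Pr_0$, each answer at $v$ is concordant with probability $1-\alpha$ given the past. We use $r$ only under $\Pr_0$, so there is no division by zero when $\alpha=0$. For $\alpha>0$ we have $(1-\alpha)\theta+\alpha/\theta=1$. Hence
$$\mathbb E_0[r_{t_0+L}]\le\beta L,\quad\text{with equality if }\alpha>0.\tag{2}$$

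**Lemma 1.** *For each $t$ in the window, $\Pr[h_t(v)\ne x_t(v)]\ge(1-\beta L)\,\mathbb E_0[\min(r_t,1)]$.*

*Proof.* Condition on the algorithm's coins, the history up to $t_0$, and all flips of the other vertices. Let $\omega$ be a sequence of answers in steps $t_0+1,\dots,t$ with $\Pr_0[\omega]>0$. The probability of seeing $\omega$ with no flip of $v$ in these steps is
$$\pi(\omega)=(1-\beta)^{t-t_0}{\Pr}_0[\omega].$$
Let $m_i$ be the number of concordant answers minus the number of discordant answers in steps $i,\dots,t$. The probability of seeing $\omega$ with exactly one flip of $v$ is
$$\pi(\omega)\,\frac{\beta}{1-\beta}\sum_{i=t_0+1}^t\theta^{m_i}\ \ge\ \pi(\omega)\,r_t.$$
The value $h_t(v)$ is determined by $\omega$, so it is wrong in one of these two cases. Summing $\pi(\omega)\min(r_t,1)$ over $\omega$ proves the lemma. ∎

**Lemma 2.** *For every $g\in[0,1]$ there is a function $\Phi:[0,\infty)\to[0,\infty)$ with the following properties.*

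1. *$\Phi(r+\beta)-\Phi(r)\ge g-\beta-\min(r,1)$.*
2. *Under $\Pr_0$, one answer at $v$ decreases $\Phi(r)$ by at most $\gamma^2g^2/(2\beta)$ in conditional expectation.*
3. *$\Phi(r)\le g^{3/2}\sqrt r\,/\,(\beta(1-\sqrt\theta))$.*

*Proof.* Set $b=g/(1+\theta)$ and
$$W(r)=\frac{1-\theta^2}{\beta}\int_0^r(b-u)_+\,du,\qquad \Phi(r)=\sum_{i\ge0}W(\theta^ir).$$
The function $W$ is nondecreasing, with maximum $(1-\theta^2)b^2/(2\beta)=\gamma g^2/(2\beta)$. Also $W(r)\le (b/\beta)\min(b,r)\le g^{3/2}\sqrt r/\beta$, which gives property 3.

Next, $\Phi'\ge0$ and
$$\Phi'(r)=\frac{1-\theta^2}{\beta}\sum_{i\ge0}\theta^i(b-\theta^ir)_+\ \ge\ \frac{1-\theta^2}{\beta}\Big(\frac b{1-\theta}-\frac r{1-\theta^2}\Big)=\frac{g-r}{\beta}.$$
So $\Phi(r+\beta)-\Phi(r)\ge\max(0,g-\beta-r)$. This gives property 1, since $g\le1$.

Finally, $\Phi(r)-\Phi(\theta r)=W(r)$. The expected decrease at an answer is therefore
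$$(1-\alpha)W(r)-\alpha W(r/\theta)\le\gamma W(r)\le\gamma^2g^2/(2\beta),$$
where the second term on the left is absent if $\alpha=0$. ∎

**Theorem 3.** *Assume (1), and let $L=\lceil n/\sqrt k\rceil$. For every algorithm and every $t_0\ge0$,*
$$\frac1L\sum_{t=t_0+1}^{t_0+L}\mathbb E[\mathrm{err}_t]\ge(1-\varepsilon)\,\mathcal E(\Lambda).$$

*Proof.* Let $a$ attain the maximum defining $\Lambda$. Then $a_v\le1$ for all $v$. The constant vector $1/\sqrt2$ is feasible, so $n/\sqrt2\le\Lambda\le n$. Put
$$\kappa=\frac{\beta\Lambda}{\gamma^2k}\le\frac1{2\gamma^2k}\le1,\qquad g_v=\kappa a_v,\qquad \lambda_v=\frac{\gamma^2g_v^2}{2\beta}.$$
Let $N_v$ be the number of probes in the window on edges at $v$. Apply Lemma 2 with $g=g_v$ and add up the changes in $\Phi$. Since $r_{t_0}=0$ and $\Phi(0)=0$,
$$\sum_{t=t_0+1}^{t_0+L}\mathbb E_0[\min(r_t,1)]\ \ge\ L(g_v-\beta)-\lambda_v\mathbb E_0[N_v]-\mathbb E_0[\Phi(r_{t_0+L})].$$
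By property 3, Jensen's inequality and (2), the last expectation is at most
$$\frac{g_vL}{1-\sqrt\theta}\sqrt{\frac{g_v}{\beta L}}=O_\varepsilon(k^{-1/4})\,g_vL.$$
Moreover $(1-\beta L)\mathbb E_0[N_v]\le\mathbb E[N_v]$ and $\beta L\le k^{-1/2}$. Lemma 1 now gives
$$\frac1L\sum_t\Pr[h_t(v)\ne x_t(v)]\ \ge\ \big(1-O_\varepsilon(k^{-1/4})\big)g_v-\beta-\frac{\lambda_v\mathbb E[N_v]}L.$$

For each edge $uv$ we have $\lambda_u+\lambda_v\le\gamma^2\kappa^2/(2\beta)$. There are at most $kL$ probes, so $\sum_v\lambda_vN_v\le L\kappa\Lambda/2$. Summing over $v$, the average error is at least
$$\big(1-O_\varepsilon(k^{-1/4})\big)\kappa\Lambda-\tfrac12-\tfrac12\kappa\Lambda.$$
Since $\kappa\Lambda/2=\mathcal E(\Lambda)\ge n/(8k)$, the theorem follows for large $C$. ∎

### 2.3 Fixed schedules and long horizons

**Theorem 4.** *Fix $\alpha\in(0,1/2)$, and let $k\le n$ be sufficiently large in terms of $\alpha$. If an algorithm chooses all its probes in advance, possibly at random, then $\mathbb E[\mathrm{err}_t]=\Omega_\alpha(n\log k/k)$ for every $t\ge n$.*

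*Proof.* Condition on the schedule. Let $c_0=1/(8\log(1/\theta))$, and take the window of length $L=\lfloor c_0n\log k/k\rfloor$ ending at $t$. At least $n/2$ vertices meet at most $4kL/n\le4c_0\log k$ probes in this window. For such a vertex, we always have
$$r_t\le\beta L\,\theta^{-4c_0\log k}=\beta L\sqrt k\le1.$$
By Lemma 1 and (2), it is wrong with probability at least $(1-\beta L)\beta L=\Omega_\alpha(\log k/k)$. ∎

**Theorem 5.** *For every $A\ge1$ there is a constant $C_A$ such that the following holds for $C_A\le k\le n/4$, even if $\alpha=0$. With probability at least $1-e^{-n/k}$, any given algorithm has more than $An/k$ errors at some time $t\le e^{C_An/k}$.*

*Proof.* Divide time into windows of length $L=\lfloor n/(4k)\rfloor\ge n/(8k)$. In any window, at least $N=\lceil n/2\rceil$ vertices meet no probe. Condition on the coins, the earlier history and the answers in the window. The likelihood of these answers does not involve the flips of the unprobed vertices. So their labels change over the window independently, each with probability
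$$\tfrac12\big(1-(1-2\beta)^L\big)\in\big[\tfrac1{20k},\tfrac12\big].$$
Whatever the algorithm outputs, its error count at the end of the window therefore dominates $\mathrm{Bin}(N,1/(20k))$. This variable equals $m=\lfloor An/k\rfloor+1\le 2An/k$ with probability at least
$$\Big(\frac N{20km}\Big)^m\Big(1-\frac1{20k}\Big)^N\ge(80A)^{-2An/k}e^{-n/k}.$$
The bound holds for each window given all earlier windows. There are $\lfloor e^{C_An/k}/L\rfloor$ windows, which is enough when $C_A$ is large. ∎

## 3 Tracking with Noisy Probes

### 3.1 Intuition

Suppose $G$ has a perfect matching. Almost every matching edge agrees with our hypothesis, so we cannot afford $\log k$ probes to confirm each one. Instead we probe an edge only until agreeing answers outnumber disagreeing ones. On a correct edge this takes $1/\gamma$ probes on average. On an edge with one wrong endpoint, it ever happens with probability only $\theta$.

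We can therefore test each edge once every $\tau=n/(2\gamma k)$ steps. A flip waits $\tau/2$ steps on average for its first test, and then survives $\theta/(1-\theta)$ tests on average. Its mean lifetime is
$$\tau\Big(\frac12+\frac\theta{1-\theta}\Big)=\frac\tau{2\gamma}.$$
With half a flip per step, this suggests $n/(8\gamma^2k)$ errors.

Three obstacles remain. A failed test does not say which endpoint is wrong. Two wrong endpoints look the same as two correct ones. Finally, repairs that rely on the current hypothesis may spread errors. We handle all three with a separate *reference* labeling that never depends on the current hypothesis. It is less accurate, but its errors rarely cluster, so comparing a vertex with 51 others almost always reveals its label.

### 3.2 Primer on star factors and tree orders

**Lemma 6.** *Let $G$ be connected with $n\ge2$.*

1. *Every star factor has $n/\sqrt2\le\Gamma\le n$.*
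2. *If a maximum matching misses $u$ vertices, some star factor has $\Gamma\le n/\sqrt2+u$.*
3. *Some star factor has $\Gamma\le\sqrt{10/9}\,\Lambda$.*

*Proof.* Part 1 follows from $(1+s)/\sqrt2\le\sqrt{1+s^2}\le1+s$.

For part 2, attach each unmatched vertex to one of its neighbors, all of which are matched. No matching edge receives attachments at both ends, as that would give an augmenting path. So the result is a star factor, and each attachment adds at most $1$ to the weight.

For part 3, dropping the constraint $a\ge0$ does not change $\Lambda$, and the resulting convex program is strictly feasible. The Karush–Kuhn–Tucker conditions at an optimum $a$ give weights $w_e\ge0$, supported on tight edges, with
$$a_v\sum_{e\ni v}w_e=1\quad\text{for all }v.$$
Consider a component of the support of $w$. Along its edges $a_u^2+a_v^2=1$, so there are two cases. In each we cover the component by stars of total weight at most $\sqrt{10/9}$ times the sum of its $a_v$. We use two standard facts from matching theory [17].

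*Case 1: $a_v=1/\sqrt2$ throughout.* Then $w/\sqrt2$ is a fractional perfect matching. A graph with a fractional perfect matching can be covered by vertex-disjoint edges and odd cycles. Split each odd cycle into edges and one star with two leaves. An edge has weight $2/\sqrt2$, and a star with two leaves has weight $\sqrt5=\sqrt{10/9}\cdot3/\sqrt2$.

*Case 2: the component is bipartite, with $a=a_A$ on one side $A$ and $a=a_B>a_A$ on the other side $B$.* Put $\sigma=a_B/a_A>1$. The weights $a_Bw_e$ sum to $1$ at each vertex of $B$ and to $\sigma$ at each vertex of $A$. Thus $|B|=\sigma|A|$, and the $a_v$ in the component sum to $|A|\sqrt{1+\sigma^2}$.

The incidence matrix of a bipartite graph is totally unimodular. Hence some subgraph has degree $1$ on $B$ and degree $\lfloor\sigma\rfloor$ or $\lceil\sigma\rceil$ on $A$. Its components are stars. Their leaf counts have mean $\sigma$ and variance $\phi(1-\phi)$, where $\phi=\sigma-\lfloor\sigma\rfloor$. By Jensen's inequality, their total weight is at most $|A|\sqrt{1+\sigma^2+\phi(1-\phi)}$. This suffices, because
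$$9\phi(1-\phi)\le1+(1+\phi)^2\le1+\sigma^2.\qquad∎$$

The next lemma is the usual construction behind Sekanina's theorem [18] that the cube of a connected graph is Hamiltonian.

**Lemma 7.** *The vertices of a tree can be ordered $v_1,\dots,v_n$ so that each $v_i$ is joined to $v_{i+1}$ by a walk of length at most 3, and each edge lies on at most two of these walks.*

*Proof.* Root the tree, list the root, and follow a depth-first tour. The even-numbered moves go from odd depth to even depth, so they cross each edge exactly once. At each such move, list the child endpoint of the edge crossed. Then $v_{i+1}$ is the position of the tour after $2i-1$ or $2i$ moves. The pieces of the tour between these positions are the required walks. ∎

Fix a spanning tree of $G$ and such an order. The *committee* of $v_i$ is any fixed set of 51 vertices $v_j$ with $0<|i-j|\le51$.

### 3.3 The Test-and-Read Algorithm

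Choose an integer $S$ large in terms of $\varepsilon$, and then $C$ large in terms of $\varepsilon$ and $S$. From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$ and $S$, while those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$. An $o(1)$ term tends to zero as $C\to\infty$, uniformly over $G$ and the range (1). Set
$$F=\Big\lfloor\frac n{S^2k}\Big\rfloor,\qquad P=\lceil k^{1/4}\rceil,\qquad R=2\lceil S^{1/3}\rceil+1,\qquad Q=(1+S^{-1/3})\frac{\Gamma}{\gamma kF}.$$
Let $\ell$ be the least odd integer that is at least $6\varepsilon^{-306}\log k$. Then $\ell=o(F)$ and $S^2/\sqrt2\le Q=O(1)$.

Time is divided into *frames* of $F$ steps, and frames are grouped into *epochs* of $P$ frames. Both are numbered from 1. The hypothesis $h$ is constant during each frame. The reference is constant during each epoch, and we write $z_j$ for its value in epoch $j$.

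All probing is done by *jobs*. A job is a sequence of *rounds*, and a round is a set of edges that are probed in the same step.

**Measurements and reads.** Let $u$ and $v$ be at most 51 apart in the order. Each of the $\ell$ rounds of $\mathrm{Measure}(u,v)$ probes the whole tree path from $u$ to $v$ and takes the XOR of the answers. The result is the majority of these $\ell$ bits.

The labels of interior vertices cancel within each round. So a round gives the current value of $x(u)\oplus x(v)$, plus the XOR of at most 153 noise bits. Call the measurement *spoiled* if this noise XOR equals 1 in most rounds. By Hoeffding's inequality, this has probability at most $e^{-\ell\gamma^{306}/2}\le k^{-3}$.

In epoch $j$, the job $\mathrm{Read}(v)$ performs $\mathrm{Measure}(v,w)$ for each $w$ in the committee of $v$ in turn. It returns the majority of the bits $\mathrm{Measure}(v,w)\oplus z_j(w)$.

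**Tests.** A *counter* starts at 0. In each round it moves up by one on an agreement and down by one on a disagreement. It stops and *passes* on reaching $+1$. If it has not passed after $\ell$ rounds, it stops and raises an *alarm*.

An *edge test* on $uv$ has one counter. Each round probes $uv$, and is an agreement if the answer is $h(u)\oplus h(v)$. An alarm flags both $u$ and $v$. The *members* of the test are $u$ and $v$.

In a large star, we do not want all tests to depend on the label of the center. Call a star of the factor *large* if it has at least $2S$ leaves, and *small* otherwise. Split the leaves of each large star into at least two *fans*, each of size between $S$ and $2S$. Order these fans cyclically, and give each fan $R$ *witnesses* from the next one.

A *fan test*, for a fan with center $u$, has one counter for each leaf of the fan. Each round probes the edges from $u$ to the witnesses and to the leaves whose counters are still running. Let $y_w$ be the answer on $uw$, and let $\hat x$ be the majority of $y_w\oplus h(w)$ over the witnesses $w$. The round is an agreement for a leaf $v$ if $y_v\oplus\hat x=h(v)$. An alarm flags that leaf, and the test ends when all counters have stopped. Its *members* are the leaves of the fan and the witnesses. The center is not a member.

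Two distinct vertices are *partners* if they are members of a common test.

**The timetable.** Form a class of small stars for each leaf count, a class of fans for each size, and one class of centers of large stars. Number the items in each class $1,2,\dots$. Item $i$ of a class is tested as follows.

- *Small star with $s$ leaves.* Put $q=\lceil Q/\sqrt{1+s^2}\rceil$ and number the edges $0,\dots,s-1$. Edge $m$ gets an edge test in the frames $f\equiv i+mq\pmod{sq}$. This test *serves* both endpoints.
- *Fan.* It gets a fan test in the frames $f\equiv i\pmod{\lceil Q\rceil}$. This test serves the leaves of the fan.
- *Center of a large star.* One fixed edge of the star gets an edge test in the frames $f\equiv i\pmod{\lceil Q\rceil}$. This test serves the center.

Each vertex has $O(1)$ partners and is a member of $O(1)$ tests per frame. Each vertex $v$ is served periodically, with a period $\tau_v=O(1)$. In a small star the period is $q$ for the center and $sq$ for a leaf. In a large star it is $\lceil Q\rceil$.

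There are $O(1)$ classes, and a large star satisfies $s+1\le(1+1/S)\sqrt{1+s^2}$. Therefore
$$\text{the number of counters in any frame is at most }(1+1/S)\,\Gamma/Q+O(1).\tag{3}$$
The periods in a small star sum to $(1+s^2)q\le Q\sqrt{1+s^2}+2S(1+s)$. Using $Q\Gamma\ge S^2n/2$, we get
$$\sum_v\tau_v\le(1+1/S)\,Q\Gamma+2Sn\le(1+5/S)\,Q\Gamma.\tag{4}$$

**Algorithm 1: Test-and-Read (frame $f$)**

1. For each $i\equiv f\pmod P$, run $\mathrm{Read}(v_i)$. If $i<n$, also run $\mathrm{Measure}(v_i,v_{i+1})$ as a separate job, called a *survey*.
2. Run the tests in the timetable for frame $f$.
3. Run $\mathrm{Read}(v)$ once for each flagged vertex $v$ that was not read in phase 1.

The three phases are executed in order. In each step, choose a maximal set of unfinished jobs of the current phase whose next rounds are edge-disjoint and contain at most $k$ edges in total, and perform those rounds. If the frame ends before all phases finish, discard the remaining work and say that the frame *overflows*. At the start of the next frame, each completed read overwrites the corresponding entry of $h$.

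**Algorithm 2: Reference update (end of epoch $j$)**

Initially $z_1=x_0$.

1. Form the $n\times n$ grid $H_j$ with columns $i=1,\dots,n$ and rows $j'=j-n+1,\dots,j$.
2. Mark each vertical edge with 0. Mark the edge from $(i,j')$ to $(i+1,j')$ with the result of the survey of $v_i,v_{i+1}$ in epoch $j'$. If $j'\le0$, use $x_0(v_i)\oplus x_0(v_{i+1})$.
3. Find a binary labeling $Y$ of the grid that violates the fewest edges. An edge is violated if its mark differs from the XOR of its endpoints.
4. Let $z_{j+1}$ be row $j$ of $Y$ or its complement, whichever is closer to $z_j$.

Step 3 asks for a ground state of a planar Ising model with no external field, which can be found in polynomial time [4].

**Remark.** It is convenient to draw the noise in advance. The *noise table* has an independent Bernoulli$(\alpha)$ entry for each frame, each job that could run in that frame, each round and each edge. In particular, it has entries for one read of every vertex in every frame. No edge is probed twice in a step, no entry is used twice, and the choice of entry depends only on earlier answers. So the process has the correct law. Whether a measurement is spoiled is now defined even if it is never run.

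**Lemma 8.** *A frame that overflows makes at least $(1-o(1))kF$ probes. Phase 1 is always completed.*

*Proof.* Each round has at most $B=O(1)$ edges, and each job has $O(\ell)$ rounds. By Lemma 7 and the choice of witnesses, a job can share edges with only $O(1)$ other jobs of its phase.

For each phase, consider a job that is unfinished at the start of the last step spent on that phase. By maximality, in every step of the phase one of three things happens: this job advances, a job sharing an edge with it advances, or more than $k-B$ probes are made. The first two account for $O(\ell)$ steps. So an overflowing frame makes at least $(F-O(\ell))(k-B)=(1-o(1))kF$ probes.

Phase 1 needs only $O(\ell(n/P+1))=o(n)$ probes, while $kF=\Omega(n)$. ∎

### 3.4 Analysis of the reference

Let $X(i,j)$ be the label of $v_i$ at the end of epoch $j$, with $X(i,j)=x_0(v_i)$ for $j\le0$. A given vertex flips in a given epoch with probability at most $\beta PF\le k^{-3/4}$. Put
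$$p=3k^{-1/4},\qquad\delta=2p^{1/4}=O(k^{-1/16}).$$

**Lemma 9.** *For each $j\ge1$ there are an event $\mathcal B_j$ and a random set $U_j$ of points of $H_j$, both determined by the first $j$ epochs, with the following properties.*

1. *$\Pr[\mathcal B_j]\ge1-e^{-2n}$.*
2. *On $\mathcal B_j$, the function $Y\oplus X$ is constant outside $U_j$.*
3. *For every set $A$ of points in one row, $\Pr[\mathcal B_j\text{ and }A\subseteq U_j]\le\delta^{|A|}$.*

*Proof.* Call a grid edge *faulty* if $X$ violates it. A faulty vertical edge requires a flip of its vertex in the later of its two epochs. A faulty horizontal edge requires a spoiled survey, or a flip of one of its two vertices in its epoch. These causes are independent events, each of probability at most $k^{-3/4}$. Each edge has at most three causes, and each cause belongs to at most three edges. Hence, for every edge set $K$,
$$\Pr[\text{all edges of }K\text{ are faulty}]\le3^{|K|}(k^{-3/4})^{|K|/3}=p^{|K|}.$$

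A *bond* is a minimal nonempty edge cut. Both of its sides are connected. Call a bond *bad* if at least half of its edges are faulty. By the last display, given edge-disjoint bonds of total size $m$ are all bad with probability at most $(2\sqrt p)^m$.

A bond is a simple cycle in the planar dual, so it visits the outer face at most once. Its edges can thus be listed so that consecutive edges share a square face, with no face repeated. At most $2\cdot3^{m-1}$ such lists of length $m$ begin with a given edge. Let $\mathcal B_j$ be the event that no bond of size at least $n$ is bad. It fails with probability at most $\sum_{m\ge n}2n^2(6\sqrt p)^m\le e^{-2n}$. This is property 1.

Now take a bond of size $m<n$. Some row and some column contain none of its edges. All such rows and columns lie on one side, since every row meets every column. Call the other side the *small side*. It is connected and meets at most $m$ rows and $m$ columns, so it fits in an $m\times m$ box. A given point therefore lies in the small side of at most $16m^2\cdot2\cdot3^{m-1}\le32^m$ bonds of size $m$.

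The edges across which $Y\oplus X$ changes form a cut. Decompose it into edge-disjoint bonds by a fixed rule. On each of these bonds, $Y$ violates exactly the edges that are not faulty. Complementing $Y$ on one side changes the status of the bond's edges and no others. Since $Y$ is optimal, each of the bonds is bad.

On $\mathcal B_j$, let $U_j$ be the union of their small sides, and otherwise let it be empty. The sum modulo 2 of the indicators of these sides changes across the same edges as $Y\oplus X$. So the two functions differ by a constant, which gives property 2.

If $A\subseteq U_j$, take a minimal family of these bonds whose small sides cover $A$. By minimality, each bond can be assigned its own point of $A$ in its small side. A small side meets a row in no more points than the size of its bond, so the total size $m$ of the family is at least $|A|$. Thus $(2\sqrt p)^m\le p^{|A|/4}(2p^{1/4})^m$. A union bound, choosing at most one bond for each point of $A$, gives probability at most
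$$p^{|A|/4}\Big(1+\sum_{i\ge1}(64p^{1/4})^i\Big)^{|A|}\le\delta^{|A|}.\qquad∎$$

Let $\mathcal G_j$ be the event that the following hold for every $1\le i\le j$: the event $\mathcal B_i$ occurs, $U_i$ has at most $n/8$ points in row $i$, and at most $n/8$ vertices flip in epoch $i$. Let $D_j$ be the set of vertices whose label differs from $z_j$ at some step of epoch $j$.

**Lemma 10.** *We have $\Pr[\mathcal G_j]\ge1-je^{-n}$. For every $j\ge1$ and $A\subseteq V$,*
$$\Pr[\mathcal G_{j-1}\text{ and }A\subseteq D_j]\le(2\delta)^{|A|}.$$

*Proof.* By Lemma 9 and $k^{-3/4}\le\delta$, the conditions for one value of $i$ fail with probability at most $e^{-2n}+2\cdot2^n\delta^{n/8}\le e^{-n}$.

We claim that on $\mathcal G_j$, the reference $z_{j+1}$ agrees with $X(\cdot,j)$ outside $U_j$. This holds for $j=0$ with $U_0=\emptyset$. For $j\ge1$, one of the two candidates for $z_{j+1}$ has this property by Lemma 9. By induction and the triangle inequality, it is within distance $3n/8$ of $z_j$. So it is the one chosen.

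Hence, on $\mathcal G_{j-1}$, each vertex of $D_j$ either lies in $U_{j-1}$ in row $j-1$ or flips in epoch $j$. These flips are independent of the earlier epochs. Sum over the $2^{|A|}$ ways of dividing $A$ between the two cases. ∎

### 3.5 Main Analysis

Put
$$\alpha'=\alpha+e^{-\gamma^2R/2},\qquad\gamma'=1-2\alpha',\qquad\theta'=\frac{\alpha'}{1-\alpha'}.$$
For large $S$ we have $\gamma'\ge\varepsilon$ and $1/\gamma'\le(1+O_\varepsilon(S^{-1/2}))/\gamma$. A vertex is *correct* when its hypothesis equals its label. Below, a test means one occurrence of a test in one frame.

**Lemma 11.** *Let $J$ be a test with $m$ counters.*

1. *If all members are correct throughout the frame, then $J$ and the reads it triggers make at most $M_J$ probes. Here $M_J=O(\ell)$ depends only on the table entries of $J$, and $\mathbb E[M_J]\le(1+O_\varepsilon(S^{-1/2}))\,m/\gamma+o(1)$.*
2. *For each vertex $v$ served by $J$ there is an event $\mathrm{Miss}(J,v)$, depending only on the table entries of $J$, of probability at most $\theta'$. Suppose that $v$ is wrong and all other members are correct throughout the frame. If $J$ is completed without flagging $v$, then $\mathrm{Miss}(J,v)$ occurs.*

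*Proof.* In an edge test with both members correct, a round is a disagreement exactly when its noise bit is 1. If exactly one member is wrong, the reverse holds.

In a fan test with correct witnesses, $\hat x$ is the current label of the center plus the majority $\zeta$ of the witnesses' noise bits. By Hoeffding's inequality, $\Pr[\zeta=1]\le e^{-\gamma^2R/2}$. The center's label cancels in $y_v\oplus\hat x$. So a correct leaf $v$ gets a disagreement exactly when $\xi\oplus\zeta=1$, where $\xi$ is the noise on its own edge. For a wrong leaf the reverse holds.

In both cases, each counter is driven by bits that are determined by the table. They are independent and identically distributed across rounds, with mean at most $\alpha'$. Let $\mathrm{Miss}(J,v)$ be the event that the counter for $v$ passes when driven by the reversed bits. Part 2 follows from Lemma 17 in the Appendix.

For part 1, Lemma 17 shows that each counter runs for at most $1/\gamma'$ rounds in expectation, and raises an alarm with probability at most $k^{-3}$. Charge $O(\ell)$ probes for the reads caused by each alarm. This adds $o(1)$ in expectation. A fan test lasts more than $i$ rounds with probability at most $2Se^{-\gamma'^2i/2}$, so its expected length is $O_\varepsilon(\log S)$. Its witnesses therefore cost $O_\varepsilon(R\log S)=O_\varepsilon(S^{-1/2})\,m$ probes in expectation. ∎

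For the rest of this section, fix a time $t$, lying in frame $f$ and epoch $j$. Let $I$ consist of epochs $j-2$, $j-1$ and $j$. Call the frames of epochs $j-1$ and $j$ *recent*. In both definitions, omit epochs that do not exist.

**Definition.** A vertex $v$ *moves* if it flips during $I$. It is *unreliable* if at least 26 members of its committee lie in $D_i$ for some epoch $i$ of $I$, or if some measurement in $\mathrm{Read}(v)$ is spoiled for some frame of $I$. It is *exceptional* if at least one of the following holds:

- $v$ or one of its partners is unreliable;
- $v$ flips at least twice during $I$;
- $v$ and one of its partners both move.

If $v$ is reliable, then a completed read of $v$ in a frame of $I$ returns its label, provided $v$ does not flip in that frame. Every vertex is read in every epoch, and $h_0=x_0$. This gives the following fact.

**Fact.** *A reliable vertex is correct at any step of a recent frame, provided it has not flipped in $I$ up to that step.*

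**Lemma 12.** *Outside an event of probability $e^{-\Omega(n/k)}+te^{-n}$, at most $n/\sqrt k$ vertices move and at most $n/(Sk)$ vertices are exceptional.*

*Proof.* By Lemma 10, $\mathcal G_{j-1}$ fails with probability at most $te^{-n}$. On $\mathcal G_{j-1}$ we apply Lemma 18 from the Appendix several times. Vertices move independently, each with probability at most $3k^{-3/4}$. This gives the first claim.

For the second claim, consider the following families of events, each indexed by $v$.

- *At least 26 committee members of $v$ lie in $D_i$*, for a fixed epoch $i$ of $I$. Take $m$ vertices with disjoint committees. By Lemma 10, the probability that $\mathcal G_{j-1}$ and all $m$ events occur is at most $(2^{51}(2\delta)^{26})^m$. The base is $O(k^{-13/8})$.
- *Some measurement in a read of $v$ during $I$ is spoiled.* These events are independent and have probability $O(Pk^{-3})$.
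- *$v$ flips at least twice in $I$, or $v$ and a partner both move.* Each event has probability $O(k^{-3/2})$ and depends only on the flips of $v$ and its partners.

Each family satisfies the hypothesis of Lemma 18 with $\Delta=O(1)$ and $\rho=O(k^{-3/2})$. So for any constant $\eta>0$, if $C$ is large, the probability that $\mathcal G_{j-1}$ and at least $\eta n/k$ events of the family occur is $e^{-\Omega(\eta n/k)}$. There are at most five families, and each event accounts for $O(1)$ exceptional vertices. Choose $\eta$ small in terms of $S$. ∎

**Lemma 13.** *Outside the event of Lemma 12 and a further event of probability $e^{-\Omega(n/k)}$, no recent frame overflows.*

*Proof.* Fix a recent frame. Only $O(n/\sqrt k)$ of its tests have a member that moves or is unreliable. These tests and the reads they trigger cost $O(\ell n/\sqrt k)=o(n)$ probes. Phase 1 also costs $o(n)$. By the Fact and Lemma 11, each other test $J$ costs at most $M_J$.

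The variables $M_J$, over all tests in the frame, are independent. By (3), their sum has mean at most
$$\big(1+O_\varepsilon(S^{-1/2})\big)\frac{\Gamma}{\gamma Q}+o(n).$$
There are $O(n)$ terms, each of size $O(\ell)$. By Hoeffding's inequality, the sum exceeds its mean by $nk^{-1/4}$ with probability at most $\exp(-\Omega(n/(\sqrt k\,\ell^2)))\le e^{-n/k}$. If it does not, the frame makes at most
$$\Big(\frac{1+O_\varepsilon(S^{-1/2})}{1+S^{-1/3}}+o(1)\Big)kF\le\big(1-\tfrac12S^{-1/3}\big)kF$$
probes. By Lemma 8, it does not overflow. Finally, there are at most $2P\le n\le e^{n/(Ck)}$ recent frames, so a union bound completes the proof. ∎

**Theorem 14.** *Assume (1), and run Test-and-Read with a star factor of weight $\Gamma$. There is $c=c(\varepsilon)>0$ such that the following hold.*

1. *For every $t$, $\ \Pr[\mathrm{err}_t>(1+\varepsilon)\mathcal E(\Gamma)]\le e^{-3cn/k}+te^{-n}$.*
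2. *With probability at least $1-e^{-cn/k}$, we have $\mathrm{err}_t\le(1+\varepsilon)\mathcal E(\Gamma)$ for all $t\le e^{cn/k}$.*
3. *For every $t\le e^{n/2}$, $\ \mathbb E[\mathrm{err}_t]\le(1+\varepsilon)\mathcal E(\Gamma)+1$.*

*Proof.* Part 2 follows from part 1 by a union bound. Part 3 follows from part 1 because $\mathrm{err}_t\le n$ and $n/k\ge C\log n$, and the constant $c$ does not decrease as $C$ grows. We prove part 1 in three steps.

*Step 1: most errors are flips that the tests have missed.* For a step $t'\le t$, let $\mathcal J(v,t')$ be the set of tests serving $v$ in frames strictly between the frame of $t'$ and frame $f$. Call $v$ *isolated* if it flips exactly once in $I$, at a step $t_v\le t$, and none of its partners moves. Let $Z$ be the number of isolated vertices $v$ for which $\mathrm{Miss}(J,v)$ occurs for every $J\in\mathcal J(v,t_v)$.

Assume the conclusions of Lemmas 12 and 13. Let $v$ be a non-exceptional vertex that is wrong at time $t$. By the Fact, $v$ has flipped in $I$ by time $t$, so it is isolated. Let $f_0$ be the frame of its flip.

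No read of $v$ was completed in frames $f_0+1,\dots,f-1$, since such a read would have left $v$ correct at time $t$. As $v$ is read in every epoch, $f_0$ must be recent. It also follows that $h(v)$ is the same in frames $f_0+1,\dots,f$, so $v$ is wrong throughout frames $f_0+1,\dots,f-1$. In those frames all partners of $v$ are correct by the Fact, and there is no overflow. So every test in $\mathcal J(v,t_v)$ was completed without flagging $v$. By Lemma 11, $v$ is counted by $Z$. Therefore
$$\mathrm{err}_t\le Z+\frac n{Sk}.\tag{5}$$

*Step 2: an exponential moment.* The variable $Z$ is defined by the flips and the noise table alone, and we now study it without assuming the conclusions of Lemmas 12 and 13. Two isolated vertices are never partners, so they share no test. Given all flips, $Z$ is thus a sum of independent indicators with means at most $\theta'^{\,|\mathcal J(v,t_v)|}$. For $\lambda>0$,
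$$\mathbb E[e^{\lambda Z}\mid\text{flips}]\le\prod_v\Big(1+(e^\lambda-1)\sum_{t'\le t}\mathbf 1[v\text{ flips at }t']\,\theta'^{\,|\mathcal J(v,t')|}\Big).$$
The timetable is fixed, so the factors are independent. Taking expectations gives
$$\mathbb E[e^{\lambda Z}]\le e^{(e^\lambda-1)\mu},\qquad\text{where }\ \mu=\beta\sum_v\sum_{t'\le t}\theta'^{\,|\mathcal J(v,t')|}.\tag{6}$$

*Step 3: the mean.* Extend the timetable periodically to all integer frames. Let $f-d_v$ be the last frame before $f$ in which $v$ is served, so $1\le d_v\le\tau_v$. The steps $t'$ with $|\mathcal J(v,t')|=0$ occupy at most $d_v+1$ frames. For each $i\ge1$, those with $|\mathcal J(v,t')|=i$ occupy at most $\tau_v$ frames. Hence
$$\mu\le\beta F\sum_v\Big(d_v+1+\tau_v\frac{\theta'}{1-\theta'}\Big).$$

Group the vertices by class and by position within their item. There are $O(1)$ groups. Since items are numbered consecutively, the values $d_v$ in each group run cyclically through $1,\dots,\tau_v$. Thus $\sum_vd_v\le\sum_v(\tau_v+1)/2+O(1)$. Now use $\frac12+\frac{\theta'}{1-\theta'}=\frac1{2\gamma'}$ and (4):
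$$\mu\le\beta F\Big(\frac1{2\gamma'}\sum_v\tau_v+2n\Big)\le\big(1+O_\varepsilon(S^{-1/2})\big)\frac{\beta FQ\Gamma}{2\gamma}+F.$$
By the definition of $Q$, we have $\beta FQ\Gamma/(2\gamma)=(1+S^{-1/3})\,\mathcal E(\Gamma)$. Also $\mathcal E(\Gamma)\ge n/(8k)$ and $F\le n/(S^2k)$. So for large $S$,
$$\mu\le(1+\varepsilon/4)\,\mathcal E(\Gamma)\qquad\text{and}\qquad\frac n{Sk}\le\frac\varepsilon2\,\mathcal E(\Gamma).$$
Markov's inequality and (6) with $\lambda=\varepsilon/8$ give $\Pr[Z>(1+\varepsilon/2)\mathcal E(\Gamma)]\le e^{-\Omega(n/k)}$. Together with (5) and Lemmas 12 and 13, this proves part 1. ∎

**Corollary 15.** *Fix $\alpha\in[0,1/2)$, and let $k\to\infty$ with $k=o(n/\log n)$. For any horizon $n\le T\le e^{n/2}$, let $\mathrm{OPT}$ be the infimum of $\max_{t\le T}\mathbb E[\mathrm{err}_t]$ over all algorithms on a connected graph $G$.*

1. *If $G$ has a matching covering $n-o(n)$ vertices, then $\mathrm{OPT}=(1+o(1))\dfrac{n}{8(1-2\alpha)^2k}$.*
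2. *For every $G$, $\ \mathrm{OPT}\le(1+o(1))\dfrac{n}{4(1-2\alpha)^2k}$, with equality for the star.*
3. *For every $G$, $\ (1-o(1))\,\mathcal E(\Lambda)\le\mathrm{OPT}\le(\frac{10}9+o(1))\,\mathcal E(\Lambda)$.*

*Proof.* Combine Theorems 3 and 14 with Lemma 6, and let $\varepsilon\to0$. Recall that $\Lambda\ge n/\sqrt2$ always. For the star, taking $a=1$ on the leaves and $a=0$ at the center shows $\Lambda\ge n-1$. ∎

**Remark.** For $1\le k<C$, the trivial bound of $n$ errors is already $O(n/k)$, and Theorem 3 for $\lceil C\rceil$ probes gives a lower bound of $\Omega(n)$. So for fixed $\alpha<1/2$, the optimum is $\Theta(n/k)$ on every connected graph for all $1\le k\le n/(C\log n)$.

### 3.6 Recovering from initial errors

The bound for the noiseless algorithm of [12] keeps a term proportional to the number of initial errors. A short initial stage removes this dependence, even with noise.

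**Theorem 16.** *Assume (1), and suppose that $h_0$ is wrong on an arbitrary set of at most $(\frac12-\varepsilon)n$ vertices. A variant of Test-and-Read satisfies all three parts of Theorem 14 for times $t\ge n^2$.*

*Proof.* During the first $n$ epochs, run only the surveys. Then decode $H_n$, whose marks do not use $x_0$. Of $Y$ and its complement, choose the one whose first row is closer to $h_0$, and let $z_{n+1}$ be its last row. From then on, run Algorithms 1 and 2.

By Lemma 9 and the union bound used in Lemma 10, the following all hold with probability at least $1-e^{-n}$:

- the event $\mathcal B_n$ occurs;
- $U_n$ has at most $\varepsilon n/4$ points in each of rows $1$ and $n$;
- at most $\varepsilon n/4$ vertices flip in epoch 1.

In this case, the candidate that agrees with $X$ outside $U_n$ has its first row within distance $(1-\varepsilon)n/2$ of $h_0$, so it is chosen. Use this event in place of $\mathcal G_n$ as the base of the induction in Lemma 10. The analysis of Section 3.5 uses $h_0=x_0$ only when $j\le2$, so it applies in every epoch $j\ge n+3$. Finally, $(n+2)PF<n^2$. ∎

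### 3.7 Discussion

Expansion plays no role in the optimal error. The graph affects it by at most a factor of two. On graphs with a near-perfect matching, and on stars, noise multiplies it by exactly $(1-2\alpha)^{-2}$ in the limit. At $\alpha=0$, Corollary 15 shows that the lower bound of [12] has the right constant for graphs with a near-perfect matching.

The results have three limitations. For general graphs the exact constant remains open within the factor $10/9$. The constant $C$ in our proof is very large, and we have not tried to reduce it. Finally, we use the independence of the flips, so we do not cover the more general flip distributions of [12, Theorem 16].

## 4 Appendix

**Lemma 17 (Biased counters).** *Let $0\le a<1/2$. A walk starts at 0 and takes independent steps, equal to $+1$ with probability $1-a$ and $-1$ with probability $a$. Let $N$ be the first time it reaches $+1$. Then*
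$$\mathbb E[N]=\frac1{1-2a},\qquad\Pr[N>i]\le e^{-(1-2a)^2i/2}.$$
*The walk with all steps reversed ever reaches $+1$ with probability $a/(1-a)$.*

*Proof.* If $N>i$, the position after $i$ steps is at most 0, so the tail bound is Hoeffding's inequality. The mean follows from Wald's identity. The last statement is the classical gambler's ruin formula [9, Chapter XIV]. ∎

**Lemma 18 (Counting rare events).** *Let $\mathcal G$ and $A_1,\dots,A_n$ be events, let $\rho>0$, and let $H$ be a graph on $\{1,\dots,n\}$ of maximum degree $\Delta$. Suppose that $\Pr[\mathcal G\cap\bigcap_{i\in K}A_i]\le\rho^{|K|}$ for every independent set $K$ of $H$. Then for every $m\ge e^2n\rho$, the probability that $\mathcal G$ and at least $(\Delta+1)m$ of the $A_i$ occur is at most $e^{-m}$.*

*Proof.* Any set of at least $(\Delta+1)m$ vertices of $H$ contains an independent set of size $m'=\lceil m\rceil$. A union bound gives probability at most $\binom n{m'}\rho^{m'}\le(en\rho/m')^{m'}\le e^{-m}$. ∎
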